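\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\parindent=0pt
\parskip=.2cm

\begin{center}
\Large\bf Observability of systems in the generalized triangular form from the first coordinate
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} We study systems $\dot x_i=f_i(t,x_1,\ldots,x_{i+1})$, $x_{n+1}=u$, in the generalized triangular form (GTF): each $f_i$ is onto in its last argument, but need not be one-to-one. We ask whether the output $y=x_1$ determines the state. For scalar $x_i$ and $f$ of class $C^1$, we prove that distinct states have distinct input-output behaviours on every time interval, where a finite escape time counts as part of the behaviour. Hence the system is globally observable in arbitrarily short time if its solutions cannot escape with bounded output. The same holds for vector blocks of equal dimension when the links are proper and of class $C^n$. For scalar polynomial links with analytic time dependence and nonvanishing leading coefficients, no assumption on escape is needed. Examples show that these restrictions cannot simply be omitted. The main proof first bounds the number of states with a given behaviour, and then shows that such states form the orbits of a finite group acting freely on a Euclidean space.

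\section{INTRODUCTION}

Triangular systems have a long history in both control and observation. On the control side, the regular form of \cite{kor} was extended in \cite{pav,kp} to the GTF, where the links $x_{i+1}\mapsto f_i(t,x_1,\ldots,x_{i+1})$ are only assumed to be surjective. Such systems are globally controllable \cite{pav,kp}. With periodic dynamics and a regular equilibrium, they admit global asymptotic stabilizers \cite{pg} and, as Dashkovskiy and Pavlichkov showed \cite{dp}, input-to-state stabilizers. All these controllers use the whole state.

On the observation side, triangular systems with the output $y=x_1$ are the normal forms for observability under every input \cite{gb,gk}. There one requires $\partial f_i/\partial x_{i+1}\ne0$. Later work admits degenerate links, such as odd powers; see \cite{bt} and also \cite{tbt}. The underlying mechanism is injectivity of the links: $\dot y$ determines $x_2$, then $\dot x_2$ determines $x_3$, and so on. A GTF link may have dead zones and infinitely many folds, so this mechanism is lost. The rank condition of \cite{hk} separates only nearby states, while general output feedback theorems such as \cite{st,abgss} take observability as a hypothesis.

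Can the state of a GTF system nevertheless be recovered from $x_1$? We have not found this question in the literature. The answer is that, for scalar links, surjectivity can replace injectivity, provided that the input may be chosen and that no solution escapes with bounded output. Thus the assumption made to obtain controllability also gives global observability. We extend this to proper vector links, and remove the proviso on escape for scalar polynomial links with nonvanishing leading coefficients. Unknown disturbances are not considered.

Several ingredients are known. The controllability lemmas of Section 4 are variants of results in \cite{pav,kp}; we prove them because we need state constraints and less smoothness. The view of a locally observable system as a covering of its minimal realization comes from \cite{sus77,hk}. The Noetherian argument in Section 7 is familiar from the theory of universal inputs \cite{sus79}. The new steps are the bound on the number of equivalent states, its combination with Smith's fixed point theorem, and the treatment of escape in the polynomial case.

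\section{PRELIMINARIES}

For $x=(x_1,\ldots,x_n)$ with $x_i\in\R^m$, put $\bar x_i=(x_1,\ldots,x_i)$. A {\em step input} is a piecewise constant function of time with finitely many jumps. Consider a system $\dot x=f(t,x,u)$ of class $C^1$ with output $y=x_1$. Since solutions may escape in finite time, two notions have to be kept apart.

\begin{definition}\rm
Fix a horizon $t_*$ and let $t<t_*$. We write $x\sim_t z$ if, for every step input, the solutions starting from $x$ and $z$ at time $t$ have the same maximal interval of existence within $[t,t_*)$ and the same output on it. The equivalence class of $x$ is denoted by $[x]_t$. The system is {\em reduced} if, for all $t<t_*$, every class is a single point.
\end{definition}

\begin{definition}\rm
The system is {\em observable} if, for all $t<t_*$ and $x\ne z$, there are a step input and $s\in[t,t_*)$ such that the solutions starting from $x$ and $z$ at time $t$ both exist on $[t,s]$ and have different outputs at $s$.
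\end{definition}

\begin{definition}\rm
(Cf.\ \cite{mpd,as}.) The system has the {\em unboundedness observability} (UO) property if, for step inputs, a solution on a bounded time interval is bounded whenever its output is.
\end{definition}

Every forward complete system is UO. A reduced UO system is observable. Indeed, if two outputs agree while both solutions exist, then UO prevents either solution from escaping before the other.

Let $A$ be a relatively closed subset of an open set $Q\subset\R^d$. A vector $\nu\ne0$ is a {\em normal} to $A$ at $q\in A$ if, for small $\eps>0$, the open ball with centre $q+\eps\nu$ and radius $\eps|\nu|$ does not meet $A$. We use two classical results.

\begin{theorem}\label{bony}{\rm (Bony \cite{bony})}
Let $X$ be a locally Lipschitz vector field on $Q$ such that $\langle\nu,X(q)\rangle=0$ for every $q\in A$ and every normal $\nu$ at $q$. Then each integral curve of $X$ that meets $A$ lies in $A$.
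\end{theorem}

\begin{theorem}\label{smith}{\rm (Smith; see \cite[Ch.~III]{bredon})}
A homeomorphism of $\R^d$ of prime period has a fixed point. Consequently, no nontrivial finite group acts freely on $\R^d$ by homeomorphisms.
\end{theorem}

\section{MAIN RESULTS}

The system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1=f_1(t,x_1,x_2)\\
\dot x_2=f_2(t,x_1,x_2,x_3)\\
\ldots\\
\dot x_n=f_n(t,x_1,\ldots,x_n,u)
\end{array}\right.\qquad y=x_1,
\end{equation}
where $t\in\R$, $x_i\in\R^m$ and $u=x_{n+1}\in\R^m$. Our assumptions are these.
\begin{enumerate}
\item[A1:] $f=(f_1,\ldots,f_n)$ is of class $C^1$.
\item[A2:] Every link $f_i(t,\bar x_i,\cdot)$, $1\le i\le n$, maps $\R^m$ onto $\R^m$.
\item[A3:] Either $m=1$, or $f$ is of class $C^n$ and every link $f_i(t,\bar x_i,\cdot)$ with $i<n$ is a proper map.
\end{enumerate}
Neither periodicity nor an equilibrium is required. The first example shows that a suitable input has to be chosen.

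{\bf Example 1.} The system
\[
\dot x_1=x_2^3-(1-x_1^2)x_2,\qquad \dot x_2=u
\]
is used in \cite{kp,pg,dp} to rule out static stabilizers. For $u=0$, the states $(0,0)$ and $(0,\pm1)$ are equilibria with the same output. In particular, an output feedback that leaves the origin at rest cannot make it globally attractive. Still, this system is observable by either of the following theorems.

\begin{theorem}\label{main}
Under A1--A3, system (\ref{sys}) is reduced. If it is also UO, in particular if it is forward complete, then it is observable.
\end{theorem}

Polynomial systems often fail to be UO, and for them we have a separate result.

\begin{theorem}\label{poly}
Let $m=1$ and let A2 hold. Suppose that each $f_i$ is a polynomial in $x_1,\ldots,x_{i+1}$ with coefficients real analytic in $t$. Suppose also that, for $i<n$, the leading coefficient of $f_i$ as a polynomial in $x_{i+1}$ vanishes at no point $(t,\bar x_i)$. Then system (\ref{sys}) is observable.
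\end{theorem}

The next three examples mark the limits of these statements.

{\bf Example 2.} Assumption A3 cannot be omitted. Identify $\R^2$ with the complex plane and take $\dot x_1=\sin x_2$, $\dot x_2=u$. The complex sine is onto and the system is complete, but $(x_1,x_2)\sim_t(x_1,x_2+2\pi)$.

{\bf Example 3.} Without UO, a smooth system with scalar proper links need not be observable. Let $g$ be a smooth nondecreasing surjection of $\R$ that vanishes on $[-2,2]$, and take
\[
\dot x_1=g(x_2),\qquad \dot x_2=x_3,\qquad \dot x_3=x_3^3+u .
\]
Let $x$ and $z$ start from $(0,0,1)$ and $(0,0,-1)$ with any common input. The difference $d=x_3-z_3$ is positive and satisfies $\dot d\ge\frac12d\,(x_3^2+z_3^2)$. Hence $\dot d/d^2\ge\frac14(|x_3|+|z_3|)$, and so $\int(|x_3|+|z_3|)\,dt\le2$. Both outputs are therefore zero as long as both solutions exist.

{\bf Example 4.} Analyticity alone does not replace UO either. Put $w=2x_2x_3+1$ and $q=x_3(x_2x_3+1)$, and take
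\[
\dot x_1=x_2\sin x_2,\qquad \dot x_2=q+w^3,\qquad
\dot x_3=(q+w^3)(3x_3^2+2x_2x_3^3)+u .
\]
The second link is cubic in $x_3$ if $x_2\ne0$ and equals $x_3+1$ if $x_2=0$, so A2 holds. For $x_2\ne0$ we can use the coordinates $(x_1,x_2,w)$, in which
\[
q=\frac{w^2-1}{4x_2},\qquad \dot w=2wq\,(q+w^3)+2x_2u .
\]
The equations are invariant under $(x_2,w)\mapsto(-x_2,-w)$, which is the antipodal map of the hyperboloid $w^2-4x_2q=1$. Thus $z=(x_1,-x_2,x_3+1/x_2)$ is a solution along with $x$, and it escapes if $x_2$ reaches zero. The two outputs agree as long as both solutions exist.

We record two consequences. The first concerns control from the output.

\begin{corollary}\label{steer}
Let system (\ref{sys}) be real analytic. Suppose that it satisfies either A1--A3 and UO, or the hypotheses of Theorem \ref{poly}. Let $K$ be a compact set of initial states at time $t_0$, let $t_*>t_0$ and let $\eps>0$. Then there are one step input with $|u|\le\eps$ and instants $t_0\le s_1<\ldots<s_l<t_*$ such that all solutions from $K$ exist up to $s_l$ and the map
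\[
x(t_0)\mapsto(y(s_1),\ldots,y(s_l))
\]
is injective on $K$. A controller that reads only these samples can bring every state in $K$ exactly to any prescribed point at time $t_*$.
\end{corollary}

The second says that the behaviour of a single state determines the system up to a change of coordinates.

\begin{corollary}\label{unique}
Let two systems of the form (\ref{sys}), with the same $m$ and of orders $n$ and $\tilde n$, satisfy A1--A3. Suppose that, for some pair of initial states at $t_0$ and every step input, their solutions $x$ and $\tilde x$ have the same interval of existence within $[t_0,t_*)$ and the same output. Then $n=\tilde n$. Moreover, for each $t\in(t_0,t_*)$ there is a unique $C^1$ diffeomorphism $\Psi_t$ of $\R^{mn}$ such that $\tilde x(t)=\Psi_t(x(t))$ for all step inputs for which $x(t)$ exists.
\end{corollary}

\section{REDUCTION TO A FINITE GROUP ACTION}

In this section A1 and A2 are assumed. For $v\in\R^m$, let $X_v=(1,f(t,x,v))$, a vector field on the space of points $(t,x)$. Put $B_i=\partial f_i/\partial x_{i+1}$. We call $(t,x)$ {\em regular} if $B_1,\ldots,B_{n-1}$ are invertible there. By A2 and Sard's theorem,
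\begin{equation}\label{reg}
\mbox{for every $(t,\bar x_i)$ there is $x_{i+1}$ at which $B_i$ is invertible},\quad 1\le i\le n .
\end{equation}

Let $0\le k<n$, let $O$ be an open set of points $(t,\bar x_k)$, and put $Q=O\times\R^{m(n-k)}$. For $p\in Q$, denote by $\cA(p,O)$ the set of points $(t,x)$ that can be reached from $p$ by step inputs without leaving $Q$. It contains $p$.

\begin{lemma}\label{cyl}
The closure $A$ of $\cA(p,O)$ in $Q$ is invariant under all translations in $x_{k+1},\ldots,x_n$.
\end{lemma}

{\bf Proof.} By continuous dependence on initial data, $A$ is forward invariant in $Q$ under each $X_v$. Hence $\langle\nu,X_v(q)\rangle\le0$ for every normal $\nu=(\nu_0,\nu_1,\ldots,\nu_n)$ at $q\in A$.

Let $k<j\le n$, and suppose that $A$ is invariant under translations in $x_{j+1},\ldots,x_n$. For $j=n$ this is no assumption. Then every normal has $\nu_i=0$ for $i>j$, and it remains a normal when $q$ is translated in these variables. Therefore
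\[
\nu_0+\sum_{i=1}^{j}\langle\nu_i,f_i(t,\bar x_{i+1})\rangle\le0
\quad\mbox{for all }x_{j+1}\in\R^m .
\]
Only the last term depends on $x_{j+1}$, so A2 gives $\nu_j=0$. By Theorem \ref{bony}, $A$ is invariant under translations in $x_j$. Downward induction on $j$ finishes the proof. \eop

\begin{lemma}\label{ctrl}
(a) If $B_1,\ldots,B_{k-1}$ are invertible on $O$, then $\cA(p,O)$ has interior points.

(b) For any $t_0<t_1$ and any states $x^0,x^1$, there are step inputs $u_x$, defined for $x$ near $x^1$, that steer $(t_0,x^0)$ to $(t_1,x)$. They have common switching times, and their values are $C^1$ functions of $x$.
\end{lemma}

{\bf Proof.} (a) By (\ref{reg}) and Lemma \ref{cyl}, $\cA(p,O)$ contains a regular point. From this point apply a constant input $v$ for which $B_n$ is invertible. On a short interval $[s_0,s_1]$ the trajectory stays in $Q$ and all the $B_i$ remain invertible.

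The linearization along this trajectory is controllable by step inputs. Indeed, let the row vector $\lambda$ solve $\dot\lambda=-\lambda\,\partial f/\partial x$, and let $\lambda(s_1)$ annihilate the reachable subspace. Then $\lambda_nB_n\equiv0$, so $\lambda_n\equiv0$. If $\lambda_j,\ldots,\lambda_n$ vanish identically and $j\ge2$, then $0=\dot\lambda_j=-\lambda_{j-1}B_{j-1}$. Hence $\lambda\equiv0$.

It follows that there are step functions $w_1,\ldots,w_{mn}$ such that the endpoint $x(s_1)$ for the input $v+\sum\mu_lw_l$ is a local diffeomorphism in $\mu$ near $0$. Continuing for a short time with the input $v$, we obtain a nonempty open set $V\subset\cA(p,O)$. Each point of $V$ is reached by a member of a family whose endpoint is a local diffeomorphism in $\mu$.

(b) Construct $V$ for $p=(t_0,x^0)$, $k=0$ and $O=(-\infty,t_1)$. The time-reversed system also satisfies A1 and A2. By Lemma \ref{cyl}, the closure of the set of points that can be steered to $(t_1,x^1)$ therefore has the form $A_0\times\R^{mn}$. The closed set $A_0$ contains $t_1$ and a left neighbourhood of each of its points, so $A_0=(-\infty,t_1]$. Thus some point of $V$ can be steered to $(t_1,x^1)$. Append the corresponding input to the family from (a), and invert the map $\mu\mapsto x(t_1)$. \eop

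Theorem \ref{main} will follow from a much weaker property.

\begin{theorem}\label{finite}
Under A1--A3, for every $t<t_*$ at least one class $[x]_t$ is finite. If $m=1$, every class has at most $2^{n-1}$ elements.
\end{theorem}

{\bf Derivation of Theorem \ref{main}.} Fix $t_0<t_*$ and put $N(t)=\sup_x\#[x]_t$. Let $s<t<t_*$. If a step input steers $(s,z)$ to $(t,x)$, then all solutions from $[z]_s$ exist up to time $t$ and end in $[x]_t$. By uniqueness of solutions, they end at distinct points. Such an input exists for all $z$ and $x$ by Lemma \ref{ctrl}(b). Hence
\begin{equation}\label{mono}
N(s)\le\#[x]_t\le N(t)\qquad\mbox{for all $x$ and all $s<t<t_*$}.
\end{equation}
By Theorem \ref{finite}, $N$ is a finite, nondecreasing, integer-valued function. We can therefore fix $t_0<s<t<t_*$ with $N(s)=N(t)=:N$. By (\ref{mono}), every class at time $t$ has exactly $N$ elements.

Choose a class $\{z^1,\ldots,z^N\}$ at time $s$. For $x$ near any given point, Lemma \ref{ctrl}(b) provides inputs $u_x$ steering $(s,z^1)$ to $(t,x)$. Apply $u_x$ to each of $z^1,\ldots,z^N$. The $N$ endpoints are distinct, depend continuously on $x$, and make up $[x]_t$. So the projection
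\[
\{(x,z):x\sim_tz\}\to\R^{mn},\qquad (x,z)\mapsto x,
\]
is an $N$-sheeted covering. It is trivial, since $\R^{mn}$ is simply connected. Thus there are continuous maps $\psi_1,\ldots,\psi_N$ of $\R^{mn}$ into itself, no two of which agree at any point, such that
\[
[x]_t=\{\psi_1(x),\ldots,\psi_N(x)\}\quad\mbox{for all }x.
\]

By connectedness, every continuous map $\psi$ with $\psi(x)\sim_tx$ for all $x$ is one of the $\psi_a$. Hence $G=\{\psi_1,\ldots,\psi_N\}$ contains the identity and is closed under composition. If $\psi_a\circ\psi_c=\psi_b\circ\psi_c$, then $\psi_a$ and $\psi_b$ agree at some point, so $a=b$. A finite monoid with this cancellation property is a group. Only the identity in $G$ has a fixed point, so Theorem \ref{smith} gives $N=1$.

Consequently $N(t_0)=1$, and the system is reduced. The assertion about UO systems was explained in Section 2. \eop

\section{PROOF OF THEOREM \ref{finite}}

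{\bf Scalar links.} Let $m=1$, and suppose that some class at time $t$ contains $N$ distinct states. We make their coordinates coincide one after another, discarding at most half of the states at each step. Precisely, we prove the following for $k=1,\ldots,n$.
\begin{enumerate}
\item[$S_k$:] For some $s\in[t,t_*)$ there is a finite set $Z$ of at least $N/2^{k-1}$ states which are equivalent at time $s$, have the same $\bar x_k$, and satisfy $B_j\ne0$ at time $s$ for all $j<k$.
\end{enumerate}
Statement $S_1$ is obvious, and $S_n$ gives $N\le2^{n-1}$. Assume $S_k$ for some $k<n$. Put $P=(s,\bar x_k)$, and choose an open box $O\subset(-\infty,t_*)\times\R^k$ around $P$ on which $B_1,\ldots,B_{k-1}$ do not vanish.

{\em Step 1: the first $k$ coordinates move together.} Apply a step input to all the states in $Z$, and suppose that one of the trajectories stays in $O\times\R^{n-k}$. By equivalence, the others exist as long as this one does. We claim that all of them have the same $\bar x_k$ throughout.

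The set of instants at which this holds is closed. If it holds at some instant, then all the trajectories stay over $O$ for a short time afterwards. They have the same $x_1$, hence the same value of $f_1$. They then have the same $x_2$, because $f_1$ is strictly monotone in $x_2$ on the box. Repeating this argument up to $x_k$ proves the claim.

Differentiating the common coordinate $x_k$, we find that
\begin{equation}\label{gamma}
\gamma(\tau)=f_k(\tau,\bar x_k(\tau),x_{k+1}(\tau))
\end{equation}
is the same function for all the trajectories.

{\em Step 2: choice of the base point.} Call $P$ {\em good} if, for each of the half-lines $L=(-\infty,0]$ and $L=[0,\infty)$, one of the following holds:
\begin{enumerate}
\item[(i)] $f_k(P,\cdot)$ is unbounded on $L$;
\item[(ii)] $f_k$ is bounded on $V\times L$ for some neighbourhood $V$ of $P$.
\end{enumerate}
A point that is not good lies on the boundary of one of the closed sets
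\[
\{P:\ |f_k(P,v)|\le l\ \mbox{ for all }v\in L\},\qquad l=1,2,\ldots
\]
By Baire's theorem, good points are dense. By Lemma \ref{ctrl}(a) and Step 1, we can move the states of $Z$ so that their common base point becomes a good point of $O$. So we may assume that $P$ is good.

{\em Step 3: an interval with at most two exits.} Put $g=f_k(P,\cdot)$. Let $J_0$ be a compact interval containing $0$ and the coordinates $x_{k+1}$ of all the states in $Z$. By Sard's theorem, we can choose $c$ such that $c$ and $-c$ are regular values of $g$, and $c$ exceeds $\max_{J_0}|g|$ and any bounds occurring in (ii).

Let $(\alpha,\beta)$ be the component of $\{|g|<c\}$ that contains $J_0$. At least one of its ends is finite, because $g$ is onto. At a finite end we have $|g|=c$ and $g'\ne0$. If an end is infinite, then (ii) holds on the corresponding half-line, so $|f_k(P',\cdot)|<c$ on it for all $P'$ near $P$.

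Extend $(\alpha,\beta)$ slightly beyond its finite ends to a closed interval $J$, possibly unbounded. After shrinking $O$ around $P$, we have for every $P'\in O$:
\begin{itemize}
\item $|f_k(P',\cdot)|>c$ at the finite ends of $J$;
\item the equation $|f_k(P',v)|=c$ has at most two roots in $J$, one near each finite end, and $B_k\ne0$ at these roots.
\end{itemize}

{\em Step 4: all the states exit at once.} By Lemma \ref{cyl}, some step input brings the coordinate $x_{k+1}$ of one state of $Z$ out of $J$, while $(\tau,\bar x_k)$ stays in $O$. Apply this input to all of $Z$. The common function (\ref{gamma}) starts with $|\gamma|<c$, and there is a first instant $s'$ at which $|\gamma(s')|=c$. Up to this instant no trajectory can reach an end of $J$. So at time $s'$ the coordinate $x_{k+1}$ of every trajectory is one of the roots from Step 3. At least half of the trajectories are at the same root, and $B_k\ne0$ there. Their states are still distinct and equivalent. This proves $S_{k+1}$.

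{\bf Proper links.} Now let $f$ be of class $C^n$, with proper links for $i<n$. Put $h_1=x_1$ and $h_{j+1}=X_vh_j$ for $j<n$, where $X_v$ acts by differentiation. By induction, $h_j$ depends only on $(t,\bar x_j)$, and
\begin{equation}\label{h}
\frac{\partial h_j}{\partial x_j}=B_1\cdots B_{j-1},\qquad
h_{j+1}=B_1\cdots B_{j-1}\,f_j(t,\bar x_{j+1})+r_j(t,\bar x_j)
\end{equation}
for certain functions $r_j$. Since $h_j$ is the derivative of $y$ of order $j-1$, equivalent states give the same values of $h_1,\ldots,h_n$.

Fix $t$, and regard $H_j=(h_1,\ldots,h_j)$ as a $C^1$ map of $\R^{mj}$ into itself. By (\ref{reg}) and (\ref{h}), $H_n$ is a local diffeomorphism at some point. By Sard's theorem, its image contains a point $\eta$ such that $\bar\eta_j$ is a regular value of $H_j$ for every $j$.

We show that each set $H_j^{-1}(\bar\eta_j)$ is finite. For $j=1$ it is a point. Suppose it is finite for some $j<n$. At each of its points the matrix $B_1\cdots B_{j-1}$ is invertible, so the equation $h_{j+1}=\eta_{j+1}$ prescribes the value of $f_j$. By properness, $H_{j+1}^{-1}(\bar\eta_{j+1})$ is compact. It is also discrete, and hence finite.

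Thus $[x]_t$ is finite for every $x\in H_n^{-1}(\eta)$. Theorems \ref{finite} and \ref{main} are proved. \eop

\section{PROOF OF THEOREM \ref{poly}}

Fix a bounded open interval $I$. Let $\cH$ be the set of all functions $X_{v_1}\cdots X_{v_l}x_1$ with $l\ge0$, and put
\[
\cR=\{(t,x,z)\in I\times\R^{2n}:\ h(t,x)=h(t,z)\mbox{ for all }h\in\cH\}.
\]
Suppose that two states $x,z$ at time $t\in I$ cannot be separated as in Definition 2. Differentiating their outputs with respect to the durations of the steps, at zero durations, gives $(t,x,z)\in\cR$. It therefore suffices to prove that $x=z$ on $\cR$.

Below, {\em definable} means globally subanalytic. We use these standard facts \cite{dm}. Polynomials, and analytic functions restricted to compact boxes, are definable. Definability is preserved by Boolean operations, projections, closures, derivatives, pointwise limits and passage to connected components. Definable sets admit decompositions into finitely many analytic cells, on which given definable functions are analytic. A definable family of nonempty sets has a definable selection. Finally, a definable function of one variable has one-sided limits in $[-\infty,+\infty]$.

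The analytic functions on $\overline I$ form a principal ideal domain, so the polynomial ring over them is Noetherian. Hence finitely many equations define $\cR$, and $\cR$ is definable.

{\em Step 1: $\cR$ is locally the graph of an analytic map $z=\Psi(t,x)$.} Take two solutions with the same constant input that pass through a point of $\cR$. For $h\in\cH$, the function $h(t,x(t))-h(t,z(t))$ is analytic, and all its derivatives vanish at that point. So $\cR$ is invariant under these paired flows, in both time directions, as long as they are defined within $I$.

In the same way, the linearized flows preserve the subspaces
\[
\{\xi\in\R^n:\ \partial_xh(t,x)\,\xi=0\mbox{ for all }h\in\cH\}.
\]
By (\ref{h}), this subspace is zero at regular points. Every point can be steered to a regular one, so it is zero everywhere. By the implicit function theorem, $\cR$ is locally contained in the graph of an analytic map $z=\Psi(t,x)$.

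To see that $\cR$ fills this graph, consider the module of analytic germs generated by the fields $X_v$ and their iterated brackets. It is closed under brackets. It contains $\partial/\partial x_n$, since a suitable difference $X_v-X_{v'}$ is a nonvanishing multiple of this field. Suppose that it contains $\partial/\partial x_j,\ldots,\partial/\partial x_n$, where $j\ge2$, and let $d$ be the degree of $f_{j-1}$ in $x_j$. Bracketing $X_v$ with $\partial/\partial x_j$ $d$ times gives, modulo these fields, a nonvanishing multiple of $\partial/\partial x_{j-1}$. Thus the fields $X_v$ are bracket generating. By the Chow--Rashevskii theorem, compositions of their flows for small times fill a neighbourhood of any point $(t,x)$. The invariance of $\cR$ now proves the claim. It also gives
\begin{equation}\label{conj}
X_v\Psi=f(t,\Psi,v)\qquad\mbox{for all }v .
\end{equation}

Let $\cC$ be a connected component of $\cR$. It is an analytic manifold and is closed in $I\times\R^{2n}$. Its projection $D$ to the $(t,x)$-space is open and definable. Let $U$ be the interior of the closure of $D$ in $I\times\R^n$. Then $D\subset U$, and $U\setminus D$ has measure zero.

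{\em Step 2: $U=I'\times\R^n$ for some open set $I'$.} Suppose not, and let $k$ be the largest index such that $U$ is not invariant under translations in $x_k$. Then $U=U_k\times\R^{n-k}$. Write $P=(t,\bar x_{k-1})$, and take an analytic cell decomposition compatible with $U_k$.

Over some open cell $W$ of the $P$-space there is an analytic graph $x_k=b(P)$ that separates a band contained in $U_k$ from a band disjoint from $U_k$. Otherwise the closure of $U_k$, and hence its interior $U_k$, would be invariant under translations in $x_k$. This graph does not meet the open set $U_k$. Put $\sigma=\pm(x_k-b(P))$, with the sign for which $\sigma>0$ on the band in $U_k$. We shall obtain a contradiction by finding a point of $D$ with $P\in W$ and $\sigma=0$. To do so, we approach the graph along curves that are almost parallel to it.

By a {\em rectangle} we mean a set $J\times(0,\eps_0)$ of points $(t,\eps)$, where $J$ is an open interval. By cell decomposition, a definable subset of full measure in a rectangle contains a smaller rectangle. Likewise, a definable function is analytic and of constant sign on a smaller rectangle. We shrink the rectangle in these ways finitely many times.

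Fix $(t^0,\xi^0)\in W$. Take $\xi$ close to $\xi^0$, and a polynomial $p(t)$ of degree at most $n-k$ close to the constant $1$. Solve the first $k-1$ equations of (\ref{sys}) with
\[
\bar x_{k-1}(t^0)=\xi,\qquad \sigma=\eps\,p(t).
\]
This gives functions $x_1,\ldots,x_k$ of $(t,\eps)$, analytic near $(t^0,0)$. Using A2, select definable functions $x_{k+1},\ldots,x_n$ successively so that, on a rectangle,
\begin{equation}\label{formal}
\partial_tx_j=f_j(t,\bar x_{j+1}),\qquad 1\le j<n .
\end{equation}
For small $\eps>0$ the points $(t,x(t,\eps))$ lie in $U$.

We can choose $(\xi,p)$ so that they lie in $D$. The analytic map
\[
\Gamma(t,x)=(P,\sigma,X_v\sigma,\ldots,X_v^{n-k}\sigma)
\]
from $W\times\R^{n-k+1}$ to $\R^{n+1}$ does not depend on $v$. It takes the part of $U\setminus D$ over $W$ to a null set $E$. Whatever selections were made above, (\ref{formal}) gives
\[
\Gamma(t,x(t,\eps))=\big(t,\bar x_{k-1}(t,\eps),\eps p(t),\eps\dot p(t),\ldots,\eps p^{(n-k)}(t)\big).
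\]
For fixed $\eps>0$, the right-hand side is a local diffeomorphism in $(t,\xi,p)$. By Fubini's theorem, for almost every $(\xi,p)$ it avoids $E$ at almost every $(t,\eps)$. Fix such a pair $(\xi,p)$. On a smaller rectangle we then have $(t,x(t,\eps))\in D$.

Select a definable function $z(t,\eps)$ with $(t,x,z)\in\cC$, and shrink the rectangle so that $z$ is analytic. Locally $z=\Psi(t,x)$. By (\ref{formal}) and the surjectivity of the last link, the velocity $(1,\partial_tx)$ equals $X_v$ at each point for some $v$. Hence, by (\ref{conj}), $z$ also satisfies (\ref{formal}).

Next we show that $x$ and $z$ stay bounded as $\eps\to0$. Suppose that a definable function $\varphi(t,\eps)$ has a finite limit as $\eps\to0$ for each $t$. On a rectangle where $\varphi$ is analytic and $\partial_t\varphi$ has constant sign, Fatou's lemma gives
\[
\int_{t'}^{t''}\lim_{\eps\to0}|\partial_t\varphi(t,\eps)|\,dt
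\le\lim_{\eps\to0}|\varphi(t'',\eps)-\varphi(t',\eps)|<\infty .
\]
So $\partial_t\varphi$ has a finite limit for almost every $t$, and by definability for every $t$ in a subinterval.

The function $z_1=x_1$ has finite limits. If $z_1,\ldots,z_j$ have finite limits and $j<n$, then on a subinterval so does $f_j(t,\bar z_{j+1})=\partial_tz_j$. The leading coefficient of $f_j$ does not vanish at the limit point, so $z_{j+1}$ is bounded and has a finite limit too. The same induction applies to $x$.

Hence, for some $t$, the point $(t,x(t,\eps),z(t,\eps))$ converges as $\eps\to0$. Its limit belongs to $\cC$ and has $P\in W$ and $\sigma=0$. This contradicts $D\subset U$.

{\em Step 3: $x=z$ on $\cC$.} We know that $x_1=z_1$. Suppose that $\bar x_k=\bar z_k$ on $\cC$ for some $k<n$. By (\ref{conj}),
\[
f_k(t,\bar x_k,x_{k+1})=f_k(t,\bar x_k,z_{k+1})\quad\mbox{on }\cC .
\]
By A2, the degree of $f_k$ in its last variable is odd. Therefore, when $(t,\bar x_k)$ lies in a compact set and $x_{k+1}$ is large enough, this equation forces $z_{k+1}=x_{k+1}$. By Step 2, $D$ is dense in $I'\times\R^n$, so $z_{k+1}=x_{k+1}$ on a nonempty open subset of $\cC$. By analyticity, the equality holds on all of $\cC$. Induction on $k$ proves Theorem \ref{poly}. \eop

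\section{PROOFS OF THE COROLLARIES}

{\bf Corollary \ref{steer}.} The system is observable by Theorem \ref{main} or Theorem \ref{poly}. We first note that two distinct states can be separated by arbitrarily short and small inputs. The difference of their final outputs is an analytic function of the durations and values of the steps, and it is nonzero for some step input. Within the domain of this function, that input is joined to the origin by shortening the steps from the last to the first, and then sending the values to zero. So the function cannot vanish for all small positive durations and small values.

We may assume that $K$ is a closed ball. Choose $t'\in(t_0,t_*)$ such that all solutions from a neighbourhood of $K$ with $|u|\le\eps$ exist on $[t_0,t']$. Put $s_1=t_0$. If the samples up to $s_j<t'$ fail to separate two points of $K$, prolong the input, keeping $|u|\le\eps$, so that these points are separated at some $s_{j+1}<t'$.

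At each stage, the differences of the samples generate a strictly larger ideal in the ring of analytic germs along $K\times K$. The ring of real analytic germs along a compact semianalytic set is Noetherian \cite{frisch}, so the process stops. The samples then determine $x(s_l)$, and Lemma \ref{ctrl}(b) supplies an input that brings this state to the target. \eop

{\bf Corollary \ref{unique}.} If two inputs produce the same $x(t)$, then the two corresponding states $\tilde x(t)$ are equivalent, and they coincide by Theorem \ref{main}. Together with Lemma \ref{ctrl}(b), this shows that $\Psi_t(x(t))=\tilde x(t)$ defines a unique map on all of $\R^{mn}$. Using the inputs $u_x$ of that lemma, we see that $\Psi_t$ is of class $C^1$. Exchanging the two systems gives a $C^1$ inverse, and in particular $n=\tilde n$. \eop

\end{document}
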